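# A Short Stability Proof for the Tracking Error Dynamics of Omnidirectional Multirotors with Rotor Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. designed a geometric PD controller that compensates for the first-order rotor lag of an omnidirectional multirotor. Their main theorem states that, under inequalities on the gains, the tracking error dynamics are almost globally exponentially stable. We give a simpler proof that works for all positive gains. We keep their model, with one known rotor time constant, no saturation, and exact derivatives in the control law. The proof estimates the rotor error, the mechanical energy, and the PD signal in that order, so that each estimate needs only the preceding ones. Three scalar inequalities then replace six matrix definiteness tests and cover both control loops. The exponential bound holds for every initial attitude error below 180 degrees, with all other initial errors arbitrary. It persists when the attitude error later passes through 180 degrees, with the error equations understood in the Carathéodory sense. For the vehicle itself, such a passage requires an impulse in the commanded moment.

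## I. Introduction

Omnidirectional multirotors can follow position and attitude commands independently. Doing so at high speed calls for rapid changes of thrust, which rotors deliver with a lag. H. Lee et al. [1] model this lag as a first-order system and offset it by adding a derivative term to a geometric PD law. Their main theorem asserts almost global exponential stability of the resulting error dynamics.

Stability proofs for controllers of this kind commonly follow one of two methods; Table I lists the nearest examples. The first adds an indefinite product of position and velocity errors to the energy, as in Koditschek [2] and Wen and Kreutz-Delgado [3]. One must then find a coefficient that keeps the function positive and also makes its derivative negative. This is the method of [1] and [4]–[6]. In [1] it leads to six $3\times3$ matrices and four inequalities on the design constants.

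The second method uses a composite of the position and velocity errors, often called a sliding variable [7]–[10]. It gives short proofs. However, the controller must then cancel the derivative of the position part of that variable, which the PD law in [1] does not do.

**Table I. Related exponential stability proofs**

| Proof | Control law | Actuator lag | Matrices tested for definiteness |
|---|---|---|---|
| [4, Prop. 3] | Geometric PD, attitude only | N | three $2\times2$ |
| [5, Thm. 2] | Hybrid PD, attitude only | N | three $2\times2$ |
| [6, Thm. 1] | Backstepping PID | Y | six $2\times2$ |
| [10, Thm. 1] | Sliding variable, attitude loop | N | none |
| [1, Thm. 1] | Geometric PD with lag compensation | Y | six $3\times3$ |
| This paper | Same as [1] | Y | none |

Our proof rests on the observation that no cancellation is needed. The rotor error decays by itself. The mechanical energy controls the velocity error in terms of the rotor error alone. The PD signal obeys a stable first-order equation whose input is bounded by these two errors. The three estimates are therefore triangular, and a weighted sum of them proves the theorem for any positive gains.

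The closest earlier work besides [1] is that of T. Lee [4], who introduced the attitude error function used here and treated ideal actuators under a bound on the initial angular velocity error. Squaring a composite error in a Lyapunov function is familiar from [7], [8], and weighting dissipation inequalities along a cascade is standard [11]. Expanding our square also recovers the classical cross term. What we add is the order of the estimates, which removes the need to balance that term. No lemma of [1] or [4] is used.

This paper makes two contributions. i) It proves the main theorem of [1], for the same model and without the gain inequalities, from one short lemma. ii) It covers Carathéodory solutions of the error equations that reach a 180-degree attitude error. Such solutions start inside the region of attraction stated in [1], but the proof there does not discuss them.

## II. Modeling

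This section recalls the model of [1]. The vehicle is a rigid body with mass $m>0$ and symmetric positive definite inertia tensor $\mathbf J$. Its position $\mathbf p$, velocity $\mathbf v$, attitude $\mathbf R\in\mathrm{SO}(3)$, and body angular velocity $\boldsymbol\omega$ satisfy

$$
\begin{aligned}
\dot{\mathbf p}&=\mathbf v, & m\dot{\mathbf v}&=-mg\hat{\mathbf z}_I+\mathbf R\mathbf F,\\
\dot{\mathbf R}&=\mathbf R[\boldsymbol\omega]^\wedge, & \mathbf J\dot{\boldsymbol\omega}&=-\boldsymbol\omega\times\mathbf J\boldsymbol\omega+\mathbf M.
\end{aligned}\tag{1}
$$

Here $\hat{\mathbf z}_I$ is the upward unit vector, $[\mathbf a]^\wedge\mathbf x=\mathbf a\times\mathbf x$, and $[\cdot]^\vee$ will denote the inverse of $[\cdot]^\wedge$.

The rotors can produce any wrench, do not saturate, and share a known time constant $\alpha>0$. The body force and moment thus follow their commands according to

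$$
\alpha\dot{\mathbf F}=\mathbf F_{cmd}-\mathbf F,\qquad \alpha\dot{\mathbf M}=\mathbf M_{cmd}-\mathbf M.\tag{2}
$$

The reference $(\mathbf p_d,\mathbf R_d)$ is smooth, with $\mathbf v_d=\dot{\mathbf p}_d$ and $\dot{\mathbf R}_d=\mathbf R_d[\boldsymbol\omega_d]^\wedge$.

## III. Geometric Tracking Control

We now state the two control laws of [1], derive their error dynamics, and prove stability.

### A. Translational Controller

Let $\mathbf e_p=\mathbf p-\mathbf p_d$, $\mathbf e_v=\mathbf v-\mathbf v_d$, and $\mathbf e_F=\mathbf F-\mathbf F_d$. The desired and commanded forces are

$$
\mathbf F_d=\mathbf R^T(-k_p\mathbf e_p-k_v\mathbf e_v+mg\hat{\mathbf z}_I+m\dot{\mathbf v}_d),\qquad
\mathbf F_{cmd}=\mathbf F_d+\alpha\dot{\mathbf F}_d.\tag{3}
$$

Substitution into (1) and (2) gives

$$
\dot{\mathbf e}_p=\mathbf e_v,\qquad
m\dot{\mathbf e}_v=-k_p\mathbf e_p-k_v\mathbf e_v+\mathbf R\mathbf e_F,\qquad
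\alpha\dot{\mathbf e}_F=-\mathbf e_F.\tag{4}
$$

### B. Rotational Controller

Let $\mathbf Q=\mathbf R_d^T\mathbf R$, $\mathbf e_\omega=\boldsymbol\omega-\mathbf Q^T\boldsymbol\omega_d$, $\mathbf e_M=\mathbf M-\mathbf M_d$, and

$$
\Psi=2-\sqrt{1+\operatorname{tr}\mathbf Q},\qquad
\mathbf e_R=\frac{[\mathbf Q-\mathbf Q^T]^\vee}{2\sqrt{1+\operatorname{tr}\mathbf Q}}.
$$

The vector $\mathbf e_R$ is defined when $\Psi<2$. The remaining case $\Psi=2$ is a rotation by 180 degrees, which we call a *half-turn*. The desired and commanded moments are

$$
\begin{aligned}
\mathbf M_d&=-k_R\mathbf e_R-k_\omega\mathbf e_\omega+\boldsymbol\omega\times\mathbf J\boldsymbol\omega
+\mathbf J\big(\mathbf Q^T\dot{\boldsymbol\omega}_d-[\boldsymbol\omega]^\wedge\mathbf Q^T\boldsymbol\omega_d\big),\\
\mathbf M_{cmd}&=\mathbf M_d+\alpha\dot{\mathbf M}_d.
\end{aligned}\tag{5}
$$

The expression in parentheses is the derivative of $\mathbf Q^T\boldsymbol\omega_d$. Hence (1) and (2) give

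$$
\dot{\mathbf Q}=\mathbf Q[\mathbf e_\omega]^\wedge,\qquad
\mathbf J\dot{\mathbf e}_\omega=-k_R\mathbf e_R-k_\omega\mathbf e_\omega+\mathbf e_M,\qquad
\alpha\dot{\mathbf e}_M=-\mathbf e_M.\tag{6}
$$

Equations (4) and (6) are the *tracking error dynamics* of [1]. We use solutions in the usual Carathéodory sense: locally absolutely continuous curves along which, at almost every time, $\Psi<2$ and the equations hold. Until a half-turn occurs, this is the unique classical solution.

Represent $\mathbf Q(t)$ by a continuous unit quaternion $(q_0,\mathbf q)$. The standard formulas [12] are

$$
\mathbf Q=\mathbf I+2q_0[\mathbf q]^\wedge+2([\mathbf q]^\wedge)^2,\qquad
2\dot q_0=-\mathbf q\cdot\mathbf e_\omega,\qquad
2\dot{\mathbf q}=q_0\mathbf e_\omega+\mathbf q\times\mathbf e_\omega.\tag{7}
$$

They give $1+\operatorname{tr}\mathbf Q=4q_0^2$ and $\mathbf Q-\mathbf Q^T=4q_0[\mathbf q]^\wedge$, so that

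$$
\Psi=2-2|q_0|,\qquad \mathbf e_R=\operatorname{sgn}(q_0)\,\mathbf q.
$$

In particular, $\|\mathbf e_R\|=\|\mathbf q\|$ extends continuously to half-turns. The two terms of $\dot{\mathbf q}$ in (7) are orthogonal, and $|q_0|\ge q_0^2$. Therefore, wherever $\Psi<2$,

$$
\dot\Psi=\mathbf e_R\cdot\mathbf e_\omega,\qquad
\|\dot{\mathbf e}_R\|\le\tfrac12\|\mathbf e_\omega\|,\qquad
0\le\Psi\le2\|\mathbf e_R\|^2.\tag{8}
$$

### C. Stability Analysis

One lemma handles both loops. We apply it to translation, then to rotation, and finally join the two bounds.

**Lemma 1** (PD loop with a decaying input). *Let $k,b,\alpha>0$, and let $\mathbf H$ be symmetric positive definite with smallest and largest eigenvalues $\lambda_m$ and $\lambda_M$. Suppose that $C^1$ vector signals $\mathbf z=(\mathbf e,\boldsymbol\nu,\mathbf u)$ and a $C^1$ scalar signal $P$ satisfy*

$$
\begin{gathered}
\mathbf H\dot{\boldsymbol\nu}=-k\mathbf e-b\boldsymbol\nu+\mathbf u,\qquad
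\alpha\tfrac{d}{dt}\|\mathbf u\|^2=-2\|\mathbf u\|^2,\\
\dot P=\mathbf e\cdot\boldsymbol\nu,\qquad
\|\dot{\mathbf e}\|\le\|\boldsymbol\nu\|,\qquad
0\le P\le2\|\mathbf e\|^2.
\end{gathered}
$$

*Write $\mathbf s=k\mathbf e+b\boldsymbol\nu$ for the PD signal, put $N=2k^2\lambda_M^2/b^4$, and define*

$$
S_1=\frac\alpha2\|\mathbf u\|^2,\qquad
S_2=b\,(\boldsymbol\nu\cdot\mathbf H\boldsymbol\nu+2kP),\qquad
S_3=\frac{\lambda_m}{b}\|\mathbf s\|^2,
$$

$$
\mathcal V=(N+4)S_1+(N+1)S_2+S_3.
$$

*Then there are $a_1,a_2,\beta>0$, depending only on $\mathbf H,k,b,\alpha$, such that*

$$
a_1\|\mathbf z\|^2\le\mathcal V\le a_2\|\mathbf z\|^2,\qquad \dot{\mathcal V}\le-2\beta\mathcal V.\tag{9}
$$

*Consequently, if the hypotheses hold on $[0,t]$, then with $C=\sqrt{a_2/a_1}$,*

$$
\|\mathbf z(t)\|\le Ce^{-\beta t}\|\mathbf z(0)\|.\tag{10}
$$

*Proof.* The PD signal obeys the first-order equation

$$
\dot{\mathbf s}=b\,\mathbf H^{-1}(\mathbf r-\mathbf s),\qquad \mathbf r=\mathbf u+\tfrac kb\mathbf H\dot{\mathbf e},
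$$

whose input satisfies $\|\mathbf r\|^2\le2\|\mathbf u\|^2+N\|b\boldsymbol\nu\|^2$.

Every inner product satisfies $2\langle\mathbf x,\mathbf y-\mathbf x\rangle\le\langle\mathbf y,\mathbf y\rangle-\langle\mathbf x,\mathbf x\rangle$. Use this for $S_2$ with the dot product, and for $S_3$ with the product defined by $\lambda_m\mathbf H^{-1}$:

$$
\begin{aligned}
\dot S_1&=-\|\mathbf u\|^2,\\
\dot S_2&=2b\boldsymbol\nu\cdot(\mathbf u-b\boldsymbol\nu)\le\|\mathbf u\|^2-\|b\boldsymbol\nu\|^2,\\
\dot S_3&=2\lambda_m\,\mathbf s\cdot\mathbf H^{-1}(\mathbf r-\mathbf s)\le2\|\mathbf u\|^2+N\|b\boldsymbol\nu\|^2-\tfrac{\lambda_m}{\lambda_M}\|\mathbf s\|^2.
\end{aligned}\tag{11}
$$

The weighted sum of these lines is

$$
\dot{\mathcal V}\le-\|\mathbf u\|^2-\|b\boldsymbol\nu\|^2-\tfrac{\lambda_m}{\lambda_M}\|\mathbf s\|^2.
$$

The linear map $\mathbf z\mapsto(\mathbf s,\boldsymbol\nu,\mathbf u)$ is invertible. Any combination of $\|\mathbf s\|^2$, $\|\boldsymbol\nu\|^2$, and $\|\mathbf u\|^2$ with positive coefficients therefore lies between two positive multiples of $\|\mathbf z\|^2$. Together with $0\le P\le2\|\mathbf e\|^2$, this proves (9), and integration gives (10). ∎

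**Proposition 1** (Translational errors). *For any $k_p,k_v>0$, every solution of (4) satisfies (10) with $\mathbf z=(\mathbf e_p,\mathbf e_v,\mathbf e_F)$. The constants depend only on $m,k_p,k_v,\alpha$.*

*Proof.* Apply Lemma 1 with $(\mathbf H,k,b)=(m\mathbf I,k_p,k_v)$, $(\mathbf e,\boldsymbol\nu,\mathbf u)=(\mathbf e_p,\mathbf e_v,\mathbf R\mathbf e_F)$, and $P=\frac12\|\mathbf e_p\|^2$, noting that $\|\mathbf R\mathbf e_F\|=\|\mathbf e_F\|$. ∎

**Proposition 2** (Rotational errors). *For any $k_R,k_\omega>0$, every solution of (6) with $\Psi(0)<2$ satisfies (10) with $\mathbf z=(\mathbf e_R,\mathbf e_\omega,\mathbf e_M)$. The constants depend only on $\mathbf J,k_R,k_\omega,\alpha$.*

*Proof.* By (6) and (8), Lemma 1 applies wherever $\Psi<2$, with $(\mathbf H,k,b)=(\mathbf J,k_R,k_\omega)$ and $P=\Psi$. This completes the proof for solutions that meet no half-turn.

For the other solutions, we show that half-turns cannot increase $\mathcal V$. Fix a compact time interval. Since $\|\mathbf e_R\|\le1$, the function $\mathbf e_\omega$ is Lipschitz there. By (7), so is $\dot q_0$, say with constant $L$. Then

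$$
\Psi-Lt^2=\min\{2-2q_0-Lt^2,\;2+2q_0-Lt^2\}
$$

is a minimum of concave functions and hence concave. Thus $\dot\Psi-2Lt$ is nonincreasing. Almost everywhere,

$$
\|\mathbf s\|^2=k_R^2\|\mathbf q\|^2+k_\omega^2\|\mathbf e_\omega\|^2+2k_Rk_\omega\dot\Psi,
$$

and $S_1,S_2$ are Lipschitz. So $\mathcal V$ equals, almost everywhere, a Lipschitz function plus a nonincreasing one.

The distributional derivative of such a function is at most its pointwise derivative. By (9), $e^{2\beta t}\mathcal V$ therefore has a nonpositive distributional derivative. It is continuous on the full-measure set $\{t:\Psi(t)<2\}$, which contains $0$, so it is nonincreasing on that set. This gives (10) there, and continuity of $\|\mathbf z\|$ gives it at all times. ∎

**Theorem 1** (Almost global exponential stability of the error dynamics). *Let $k_p,k_v,k_R,k_\omega$ be any positive gains in (3) and (5), and put*

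$$
\mathbf z=(\mathbf e_p,\mathbf e_v,\mathbf e_F,\mathbf e_R,\mathbf e_\omega,\mathbf e_M).
$$

*There are $C,\beta>0$, depending only on the gains and on $m,\mathbf J,\alpha$, such that every Carathéodory solution of (4) and (6) with $\Psi(0)<2$ satisfies*

$$
\|\mathbf z(t)\|\le Ce^{-\beta t}\|\mathbf z(0)\|,\qquad t\ge0.
$$

*Proof.* Square and add the bounds of Propositions 1 and 2, taking the larger $C$ and the smaller $\beta$. ∎

The gains allowed in [1, Theorem 1] are positive, and the region of attraction stated there is $\Psi(0)<2$. That theorem is therefore a special case.

### D. Existence of Solutions and Half-Turns

This subsection is not used in the proof above. It confirms that solutions exist for all time and relates them to the vehicle.

*Half-turns occur.* Take $\mathbf e_\omega(0)=\mathbf e_R(0)$, $\mathbf e_M(0)=0$, and $\Psi(0)$ close to $2$. Then $\dot\Psi(0)$ is close to $1$, while $\ddot\Psi$ is uniformly bounded until a half-turn occurs. Hence $\Psi$ reaches $2$, and the set $\{\Psi<2\}$ is not invariant.

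*Every maximal solution is defined on $[0,\infty)$.* Away from half-turns, local existence is classical. At a half-turn with unit axis $\mathbf n$, replace $\mathbf e_R$ by $\mathbf q$ in (6), and solve the resulting smooth system together with (7) from $(q_0,\mathbf q)=(0,\pm\mathbf n)$. Initially,

$$
2\dot q_0=\mp\,\mathbf n\cdot\mathbf e_\omega,\qquad
2\ddot q_0=k_R\,\mathbf n\cdot\mathbf J^{-1}\mathbf n\mp\mathbf n\cdot\mathbf J^{-1}(\mathbf e_M-k_\omega\mathbf e_\omega).
$$

If $\mathbf n\cdot\mathbf e_\omega\ne0$, one sign gives $\dot q_0>0$. Otherwise $\dot q_0=0$, and at least one sign gives $\ddot q_0>0$. With that sign, $q_0>0$ immediately afterwards, so $\mathbf q=\mathbf e_R$ and the curve solves (6).

Moreover, the equations for $(\mathbf e_\omega,\mathbf e_M)$ are linear with the bounded input $\mathbf e_R$. A solution on a bounded interval thus has a bounded derivative and a limit at the right endpoint, from which it can be continued. Given $\mathbf R(t)$, system (4) is linear and also has solutions for all time.

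*Relation to the vehicle.* Up to the first half-turn, (4) and (6) are equivalent to the closed loop (1)–(3), (5). By (11), $S_1+S_2$ is nonincreasing. Hence no half-turn ever occurs if, initially,

$$
\tfrac12\mathbf e_\omega\cdot\mathbf J\mathbf e_\omega+k_R\Psi+\frac{\alpha}{4k_\omega}\|\mathbf e_M\|^2<2k_R.\tag{12}
$$

This extends the energy condition of [4] to rotors with lag.

When a half-turn is crossed, $\mathbf M_d$ jumps. The equation $\alpha\dot{\mathbf e}_M=-\mathbf e_M$, which [1] uses at all times, then amounts to reading $\dot{\mathbf M}_d$ in (5) as a distribution, impulse included. An implementation that drops the impulse makes $\mathbf e_M$ jump and departs from the error dynamics of [1]. For such an implementation we claim the bound only up to the first half-turn, and hence for all time under (12).

## IV. Conclusion and Future Work

We proved that the tracking error dynamics of [1] are almost globally exponentially stable for all positive gains. The argument reduces to the three inequalities (11), applied once to each loop. A concavity observation carries the bound through 180-degree attitude errors.

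It remains to determine the global behavior of an implementation that drops the impulses at half-turns. Rotor saturation and uncertain time constants also lie outside this analysis, because the rotor error then no longer decays independently of the motion.
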